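# Limits of Equilibrium Learning in Core-Selecting Auctions: Approximate Equilibria without Overbidding Are NP-Hard to Find with Three Bundles

Claude

*Autonomous unpublished manuscript*

## Abstract

Numerical methods for Bayesian Nash equilibria (BNE) of combinatorial auctions treat the mechanism as a black box. They search by perturbing bids and assess the result on a grid of deviations. We show that cheap auction evaluations and low-dimensional bids do not suffice for this approach to scale. Under every minimum-revenue core-selecting rule, a winner's discount can be made to equal any circuit of truncated differences, evaluated on her own bids and one opposing bid. With $n$ bidders and independent uniform priors, a bidder with two bundles can then have a constant utility loss that every uniform grid coarser than $2^{-\Omega(n)}$ underestimates tenfold. With three bundles, it is NP-hard under randomized reductions to find an ex-ante $n^{-19}$-BNE of the game without overbidding. This holds for independent values in $[0,1]$, with all other bidders single-minded. For the nearest-VCG rule, such equilibria exist and auction outcomes are computable in polynomial time.

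## 1 Introduction

Core-selecting combinatorial auctions are used to sell radio spectrum and other complementary goods. They are not truthful, so predictions about them require equilibria, and closed forms are available only in very small markets.

Heidekrüger, Sutterer, Kohring, Fichtl and Bichler [1] compute such equilibria with Neural Pseudogradient Ascent (NPGA), which needs only evaluations of auction outcomes. Where no solution is known, they estimate the remaining utility loss on an equidistant grid of bids. Their largest benchmark has six bidders with two bundles each. Under a monotonicity assumption they state the error bound $Z(2L\sigma\sqrt d+\delta)$. Here $Z$ bounds the gradient of a bidder's ex-interim utility, and the other quantities describe the network and its perturbations.

One might hope that the approach extends to any market in which outcomes are easy to compute and each bidder names only a few bundles. In this paper, we show that the payment rule alone can prevent this. The first three results below hold for every minimum-revenue core-selecting rule.

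1. **Payments can evaluate circuits.** The computation is exact on an open set of opposing bids, so random values do not average it out (Theorem 1).
2. **Two bundles force exponential precision.** Under uniform priors, $Z$ can be $2^{\Omega(n)}$ and the grid estimate can be wrong by a constant. Under other independent priors, every $n^{-19}$-BNE without overbidding uses two distinct bids whose ratio is within $2^{-\Omega(n)}$ of one (Theorems 2a and 3a).
3. **Three bundles give NP-hardness.** This applies to estimating one bidder's loss to constant accuracy. Under randomized reductions it also applies to finding any $n^{-19}$-BNE without overbidding (Theorems 2b and 3b).
4. **The precision bounds are nearly tight for nearest-VCG.** For values in $[0,1]$ and no overbidding, a grid of mesh $\epsilon/\sqrt n$ costs a single-minded bidder at most $\epsilon$. Mesh $\epsilon^2n^{-O(n)}$ suffices for any bidder (Proposition 4).

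Section 2 fixes the model and Section 3 reviews earlier work. Section 4 gives the construction, Section 5 its consequences, and Section 6 the remaining questions. The proofs are in the appendices.

## 2 Problem statement

**Core-selecting auctions.** There is a set $I$ of $n$ bidders with private values and quasi-linear utilities. Each has a fixed list of bundles and submits a bid $b_i(K)\ge0$ on each. A bidder with one bundle is *single-minded*. An allocation $X$ gives every bidder at most one listed bundle, and these bundles are disjoint. We write $i\in X$ if $i$ is served, and $b_i(X)$ for her bid on what she receives, which is zero if she is not served.

The auctioneer chooses an allocation $X^*$ maximizing the sum of bids, with arbitrary tie-breaking. Payments are in the *core* if losers pay zero, $p_i\le b_i(X^*)$, and

$$\sum_{i\notin X}p_i\ \ge\ \sum_{i\in X}\bigl(b_i(X)-b_i(X^*)\bigr)\qquad\text{for every allocation }X.\tag{1}$$

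Removing one winner from $X^*$ shows that $p\ge0$. Let $W(J)$ be the largest sum of bids attainable by the bidders in $J$. In terms of the reported surpluses $s_i=b_i(X^*)-p_i$, the core is

$$s\ge0,\qquad \sum_{i\in J}s_i\le W(I)-W(I\setminus J)\quad\text{for all }J\subseteq I.\tag{2}$$

A *minimum-revenue core-selecting (MRC) rule* picks a core point minimizing $\sum_ip_i$ [2]. The *nearest-VCG* rule picks the minimizer whose surplus vector is closest in Euclidean distance to $(W(I)-W(I\setminus i))_i$ [3].

**Equilibria.** Strategies may be pure or mixed. A bidder's *utility loss* is the most she can gain by deviating, either ex ante or given her value (ex interim). A strategy is *conservative* if it never bids above the value of a bundle. A *conservative $\epsilon$-BNE* is a profile of such strategies in which no conservative deviation gains more than $\epsilon$ ex ante. This includes every ex-ante or ex-interim $\epsilon$-BNE of the unrestricted game in which nobody overbids.

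An algorithm *finds* a profile if its output allows each bidder's bids to be sampled to $k$ bits of accuracy, in time polynomial in $k$ and the input size. ReLU policy networks with rational weights are such an output for the priors used below.

## 3 Related work

*Equilibrium computation in auctions.* The closest hardness result is due to Cai and Papadimitriou [4]. They treat simultaneous second-price auctions, where the dimension of a bid grows with the instance. Our bids have dimension at most three. For single-item first-price auctions, PPAD-hardness is known under subjective priors [5] and under special tie-breaking rules [6]. Deciding existence is NP-hard in some single-item models where equilibria can fail to exist [7]. Our hardness concerns a search problem that, for nearest-VCG, always has a solution.

Bosshard et al. [8] warn that restricted deviations can give a false impression of accuracy. Their verification method reduces the problem to finitely many pointwise best responses. Theorem 2 shows that this remaining step is NP-hard with three bundles. Bichler et al. [9] show that monotonicity already fails in single-item auctions, which by itself implies no computational lower bound.

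*Incentives under core payments.* Beck and Ott [10] observe that a losing bid can lower its author's payment. Our construction uses this channel. Bosshard and Seuken [11] show that an optimal bid may involve exponentially many bundles, and they interpret such bids as conditional programs run by the allocation rule. We use at most three bundles, and the computation takes place in the payment rule while the allocation stays fixed. The response of core payments to a winning bid is studied in [12, 13, 14]. We describe auctions by conflict graphs, as in [14].

*Techniques.* Evaluating circuits by linear programs goes back to Dobkin, Lipton and Reiss [15]. Packing programs are also known to be expressive [16, 17]. The additional step here is to realize such a program as the core of an auction with uncertain and strategic opposing bids. We also borrow the iterated tent map used by Telgarsky [18], and a rounding argument from mechanism design usually attributed to Nisan (see [19]).

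## 4 Circuits in core payments

**Circuits.** We write $a^+=\max(a,0)$, componentwise for vectors.

**Definition 1 (Difference circuit).** A difference circuit of size $M$ is a sequence $z_1,\dots,z_M$. It begins with inputs $\kappa,\tau_1,\dots,\tau_q$, and each later term is $z_j=(z_a-z_b)^+$ for some $a,b<j$. Its output is $f(\kappa,\tau)=z_M$.

If $\tau\in[0,\kappa]^q$, all terms lie in $[0,\kappa]$. We only need $q\in\{1,2\}$. The first step turns a circuit into a packing program.

**Lemma 1.** Given a difference circuit of size $M$, one can construct in polynomial time a graph $\Gamma$ on a vertex set $U\cup\{T_1,\dots,T_q\}$ and a vertex $o\in U$ with the following properties.

1. $N:=|U|=\Theta(M)$, $N>3$, and every clique has at most three vertices.
2. The vertices $o,T_1,\dots,T_q$ are pairwise nonadjacent.
3. Let $\kappa>0$ and fix $x(T_k)=t_k\le\kappa$ for each $k$. Then every solution of
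$$\max\sum_{u\in U}x(u)\quad\text{subject to}\quad x\ge0\text{ on }U,\qquad \sum_{u\in C}x(u)\le\kappa\text{ for all cliques }C\tag{3}$$
has $x(o)=f(\kappa,t^+)$.

**The auction.** We specify which bundles conflict, and create one item for each conflicting pair.

**Definition 2 (Circuit auction).** For every $u\in U$ there are a *local* $l_u$ and a *global* $g_u$. There are also two *hubs* and one *challenger*, so $n=2N+3$. The local $l_o$ is the *focal bidder* and has bundles $K_0,\dots,K_q$. All other bidders are single-minded. The conflicts are:

- $g_u$ with every bundle of $l_u$;
- $g_u$ with $g_w$, whenever $u\ne w$ are nonadjacent in $\Gamma$;
- $g_u$ with $K_k$, whenever $k\ge1$ and $u,T_k$ are nonadjacent;
- each hub with the other hub, every global, and $K_1,\dots,K_q$;
- the challenger with $K_0,\dots,K_q$.

An allocation serves at most three globals. There are therefore $O(N^3)$ ways to decide on the globals, the hubs, the challenger and the focal bidder. For each of them, serving all remaining unblocked locals maximizes welfare and, given $p\ge0$, yields the strongest constraint (1). Winner determination thus takes polynomial time. Nearest-VCG payments come from a linear program and a convex quadratic program of polynomial size.

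**The focal bidder's payment.** Let $\kappa$ be the higher hub bid, $r_u$ the bid of $g_u$, and $a_u$ the bid of $l_u$. For the focal bid $b$, put

$$a_o=b(K_0),\qquad t_k=b(K_k)-b(K_0),\qquad t=(t_1,\dots,t_q).$$

**Theorem 1.** Consider a circuit auction under any MRC rule. Suppose that the challenger bids zero and that $0<\kappa\le r_u\le a_u$ for all $u\in U$. If all $t_k<\kappa$, the focal bidder wins $K_0$. Whenever she wins $K_0$, all $t_k\le\kappa$ and she pays

$$p_o=r_o-f(\kappa,t^+).$$

The discounts $r_u-p_u$ of the locals turn out to solve (3). Each local absorbs any change in the bid of her own global. For this reason the construction depends only on the order of the opposing bids, which equilibrium incentives can enforce.

## 5 Results for equilibrium learning

### 5.1 Evaluation metrics

The loss estimators of [1] compare a bid with the best point of an equidistant grid. We call this quantity, computed with exact expectations and bids in $h\mathbb Z$, the *grid loss* at mesh $h$.

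**Theorem 2.** Fix any MRC rule, with overbidding allowed. Consider circuit auctions without the challenger, with values that are independent across bidders and uniform on subintervals of $[1,44]$. The following statements concern the focal bidder at the truthful profile. They hold both ex ante and ex interim.

**(a)** For every $m\ge4$ there is such an auction with $n=\Theta(m)$ bidders and two focal bundles, in which her utility loss is at least $5/3$. Her grid loss is at most $1/6$ for every $h\ge2^{1-m}$. Her ex-interim utility is not $4^m$-Lipschitz in her bid, even among bids that leave the allocation unchanged.

**(b)** With three focal bundles, it is NP-hard to distinguish a utility loss of at least $5/3$ from one of at most $1/6$.

### 5.2 Approximate equilibria

Theorem 2 leaves open whether the difficulty disappears when all bidders adapt. With unlimited overbidding it does, for a trivial reason. One hub and all locals can bid a huge amount (the focal bidder on $K_0$), while every other bid is zero. Some restriction is therefore necessary, and we exclude overbidding.

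**Theorem 3.** Fix any MRC rule. Consider circuit auctions with values in $[0,1]$ that are independent across bidders. Each value is zero with some probability and otherwise uniform on an interval.

**(a)** For every sufficiently large $m$ there is such an auction with $n=\Theta(m)$ bidders and two focal bundles that has the following property. In every conservative $n^{-19}$-BNE, conditional on a positive value, the focal bid satisfies

$$b(K_0)<b(K_1)<(1+2^{-m})\,b(K_0)$$

with probability $1-O(1/n)$. At each positive value, her ex-interim utility is not $2^m$-Lipschitz in her bid.

**(b)** Suppose a randomized polynomial-time algorithm finds a conservative $n^{-19}$-BNE, with probability at least $2/3$, in every such auction with three focal bundles. Then $\mathrm{NP}=\mathrm{RP}$.

Part (a) is unconditional. It excludes every profile on a grid of mesh at least $2^{-m}$. It also excludes every policy network, of any size, whose outputs are floating-point numbers with at most $m$ significant bits. Part (b) applies to NPGA with polynomial resources, whatever its initialization and step sizes.

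### 5.3 Upper bounds

**Proposition 4.** Consider any nearest-VCG auction with $n$ bidders and values in $[0,1]$, and let $0<h\le1$. Every conservative bid can be replaced by a conservative bid with entries in $h\mathbb Z$ so that, against all opposing bids, the bidder's utility falls by at most

**(a)** $\sqrt n\,h$ if she is single-minded, and

**(b)** $n^{O(n)}\sqrt h$ in general.

For independent values, conservative $\epsilon$-BNE exist for every $\epsilon>0$.

At inverse-polynomial accuracy, a bidder with one bundle thus needs $O(\log n)$ bits per bid. With two or more bundles, the worst case lies between $\Omega(n)$ and $O(n\log n)$ bits. For first-price and VCG payments, the proof of (b) gives $O(\sqrt h)$, independently of $n$.

## 6 Conclusion and future work

Minimizing revenue over the core can hide an NP-hard search in three bids of one bidder. The auctions that do this violate the monotonicity assumption of [1], so they do not contradict the convergence statement made there. They show that, unless $\mathrm{NP}=\mathrm{RP}$, independent values, few bundles and efficient clearing cannot replace that assumption in a fully polynomial guarantee for conservative equilibria.

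Our examples need a growing number of bidders, and the focal bidder values her bundles equally. We do not know whether Theorem 3b holds with two bundles or with constant $\epsilon$. It would also be useful to identify conflict graphs on which core payments have polynomial Lipschitz constants.

## Appendix A: Proof of Theorem 1

### Proof of Lemma 1

*Variables.* We extend the circuit by a variable $y_{M+1}=0$ and by $y_j=(z_j+y_{j+1})/8$ for $j=M,\dots,1$. Each $y_j$ is computed in five steps: halve both arguments, add them, and halve twice more. Every step has its own variable. On input $(\kappa,t^+)$, each variable $z$ has a true value $z^*\in[0,\kappa]$, and $y_1^*=\sum_j8^{-j}z_j^*$.

A *literal* is a variable $z$ or its complement $\bar z=\kappa-z$. We associate the following conditions with the steps. The true values satisfy all of them.

| Step | Condition |
|---|---|
| $z=\kappa$ | $z\ge\kappa$ |
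| $z=(a-b)^+$ | $z+b+\bar a\ge\kappa$ |
| $z=a/2$ | $z+z+\bar a\ge\kappa$ |
| $z=a+b$ | $a+b+\bar z\le\kappa$ |

*The graph.* We build it from disjoint cliques called *blocks*. Each variable gives a block $\{z,\bar z\}$. Each occurrence of a literal $L_i$ in a condition gives a new block $\{\alpha_i,\alpha_i'\}$.

- For a condition $\sum L_i\le\kappa$, join $\alpha_i'$ to $L_i$, and join the $\alpha_i$ to one another.
- For a condition $\sum L_i\ge\kappa$, join $\alpha_i'$ to $\bar L_i$. Add a block with one vertex $\gamma_i$ per occurrence, and join $\gamma_i$ to $\alpha_i$.

Join $T_k$ to the complement of the input variable $\tau_k$, and join a final vertex $\omega$ to $y_1$. The only triangles consist of the $\alpha_i$ of one condition of the first kind, or the $\gamma_i$ of one condition of the second kind.

We first study (3) with weight $10$ on block vertices and weight $1$ on $\omega$.

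*The intended solution.* Give every literal its true value. In a condition of the first kind, put $x(\alpha_i)=L_i^*$. In one of the second kind, put $x(\alpha_i)=\kappa-L_i^*$ and choose $x(\gamma_i)\in[0,L_i^*]$ with sum $\kappa$. Put $x(\alpha_i')=\kappa-x(\alpha_i)$ and $x(\omega)=\kappa-y_1^*$. This point is feasible, and every block sums to $\kappa$.

*Other solutions.* Let $x$ be feasible. The *deficit* of a block is $\kappa$ minus its sum. Let $D\ge0$ be the total deficit. Define $\hat L=x(z)$ if $L=z$, and $\hat L=\kappa-x(z)$ if $L=\bar z$.

Suppose $\alpha_i'$ is joined to a literal $L$. The constraint for this edge, together with the deficits of its two blocks, gives $x(\alpha_i)\ge\hat L-D$. For a condition of the first kind we obtain $\sum\hat L_i\le\kappa+3D$. For one of the second kind we obtain $x(\gamma_i)\le\hat L_i+D$, and hence $\sum\hat L_i\ge\kappa-4D$. Thus the numbers $x(z)$ satisfy every condition up to the error $e=4D$. The edge at $T_k$ gives $x(\tau_k)\ge t_k-D$.

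Put $\Delta_j=|x(z_j)-z_j^*|$. These inequalities and $x\ge0$ imply

$$x(z_j)-z_j^*\ge-e-2\sum_{i<j}\Delta_i.$$

If $A\ge0$ and $\xi\ge-A$, then $\xi\ge|\xi|-2A$. Since $\sum_{j>i}8^{-j}\le8^{-i}/7$, we get

$$\sum_j8^{-j}\bigl(x(z_j)-z_j^*\bigr)\ge\frac37\sum_j8^{-j}\Delta_j-\frac27e.$$

The five conditions computing $y_j$ give $x(y_j)\ge(x(z_j)+x(y_{j+1}))/8-\frac54e$. Iterating, $x(y_1)\ge\sum_j8^{-j}x(z_j)-\frac{10}7e$. Therefore

$$x(\omega)\le\kappa-x(y_1)\le\kappa-y_1^*-\frac37\sum_j8^{-j}\Delta_j+8D.$$

The blocks contribute $10D$ less than in the intended solution. So the objective falls short by at least $2D+\frac37\sum_j8^{-j}\Delta_j$, and every maximizer has $x(z_M)=z_M^*$.

*Removing the weights.* Replace every block vertex by ten mutually nonadjacent copies that inherit its adjacencies. Any feasible point of the weighted program can be copied to this graph with the same objective value. Conversely, taking the maximum over each set of copies gives a feasible point of the weighted program. Its objective is at least as large, and strictly larger unless all copies agree. Hence in every maximizer all copies of $z_M$ equal $z_M^*$. Let $o$ be one of them. Properties 1 and 2 hold by construction. ∎

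### Proof of Theorem 1

An allocation that serves a hub serves no global and none of $K_1,\dots,K_q$. The best such allocations serve a highest hub and all locals, and have welfare $\kappa+\sum_ua_u$.

In an allocation without a hub, the served globals and the served bundle among $K_1,\dots,K_q$, if any, correspond to a possibly empty clique $C$. Its welfare is at most

$$\sum_{u\in U}a_u+\sum_{u\in C\cap U}(r_u-a_u)+\sum_{T_k\in C}t_k,$$

with equality when all unblocked locals are served. Since $r_u\le a_u$, the claims about the allocation follow. Moreover, if the focal bidder wins $K_0$, the winners are a highest hub and all locals.

In that case let $p_h$ be the winning hub's payment and $\kappa'$ the other hub's bid. Put $x(u)=r_u-p_u$, where $p_u$ is the payment of $l_u$, and put $x(T_k)=t_k$. The core is described by

$$0\le p_u\le a_u,\qquad\kappa'\le p_h\le\kappa,\qquad\sum_{u\in C}x(u)\le p_h\quad\text{for all cliques }C.$$

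Allocations that serve the challenger or leave further winners unserved give weaker constraints. Revenue is a constant plus $p_h-\sum_{u\in U}x(u)$.

At minimum revenue, $x\ge0$ on $U$. Otherwise we could raise a negative $x(u)$ to zero, because the constraint for $C$ then follows from the one for $C\setminus u$.

Also $p_h=\kappa$. Otherwise raise $p_h$ by $3\eta$ and every $x(u)$, $u\in U$, by a small $\eta>0$. The clique constraints persist, and payments stay nonnegative because $x(u)\le p_h\le\kappa\le r_u$. Revenue changes by $(3-N)\eta<0$.

Finally, every feasible point of (3) gives a core point with $p_h=\kappa$. So $x$ solves (3), and Lemma 1 gives $r_o-p_o=f(\kappa,t^+)$. ∎

## Appendix B: Proof of Theorem 2

We need payment bounds outside the range of Theorem 1, and two particular circuits.

**Lemma 2.** Suppose the challenger bids zero.

**(a)** Assume $a_u\ge r_u$ for all $u\ne o$. If the focal bidder wins $K_0$, then $p_o\ge r_o-\kappa$ and all $t_k\le\kappa$. If she wins another bundle, then $p_o\ge r_o$.

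**(b)** If she wins $K_k$ and $t_k\ge0$, then $p_o\le r_o+t_k$. Here $t_0=0$.

*Proof.* (a) Put $\Sigma=\sum_{u\ne o}a_u$. Without her, the others can attain $r_o+\Sigma$. They attain at most $\kappa+\Sigma$ when she receives $K_0$, and at most $\Sigma$ when she receives another bundle. Constraint (2) for her alone gives both payment bounds. Comparing with the attainable welfare $a_o+t_k+\Sigma$ gives $t_k\le\kappa$ when she wins $K_0$.

(b) Let $X$ be an allocation that does not serve her. Form $X'$ by removing $g_o$ and the challenger, and giving her $K_0$. Both removed bidders lose in $X^*$. Passing from $X$ to $X'$ therefore deletes $p_o$ from the left side of (1), and lowers the right side by at most $r_o+t_k$. So any payment above $r_o+t_k$ could be reduced to that amount within the core. ∎

**Lemma 3.** For $m\ge4$ one can construct difference circuits of size $\Theta(m)$, with associated sets $S\subset\mathbb R_+^q$, as follows.

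**(a)** One has $q=1$ and $S=(0,2^{1-m})$.

**(b)** The other has $q=2$ and is built from a 3-CNF formula with $m$ variables and at most $m$ clauses. Its set $S$ is nonempty exactly when the formula is satisfiable. A satisfying assignment is computable in polynomial time from any rational point within sup-distance $2^{-6m}$ of $S$.

Both circuits satisfy:

- **(P1)** For $0<\kappa\le2$, we have $f(\kappa,0)=0$, and $f(\kappa,\tau)\le2^{-m}$ for $\tau\in[0,\kappa]^q\setminus S$.
- **(P2)** If $S\ne\emptyset$, there is $\tau^*\in[0,2^{-m-1}]^q$ with $f(\kappa,\tau^*)=\kappa$ for all $\kappa\in[2^{-m},2]$.

*Proof.* For $a,b\in[0,\kappa]$, a constant number of gates compute

$$\min(a,b)=(a-(a-b)^+)^+,\qquad a\oplus b:=\min(\kappa,a+b)=\bigl(\kappa-((\kappa-a)^+-b)^+\bigr)^+.$$

Iterating $a\oplus a$ gives $d_j(a)=\min(\kappa,2^ja)$ with $\Theta(j)$ gates.

(a) Take $f=d_1\bigl((d_{2m+2}(\tau)-d_m(\tau))^+\bigr)$. This vanishes for $\tau=0$ and for $\tau\ge2^{1-m}$. At $\tau^*=2^{-2m-1}$ the inner difference is $\kappa-2^{-m-1}\ge\kappa/2$, so $f=\kappa$.

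(b) Put $c_1=\min(\tau_1,\tau_2)$ and $c_{i+1}=2\min(c_i,\tau_2-c_i)$. These numbers stay in $[0,\tau_2]$, so the circuit computes them exactly. Give variable $i$ the *strength* $(c_i-(\tau_2-c_i))^+$, and give its negation the strength $((\tau_2-c_i)-c_i)^+$. Combine the strengths in each clause by $\oplus$, let $\Phi$ be the minimum over the clauses, and set $f=d_{2m+2}(\Phi)$.

Let $S$ consist of those $\tau$ for which every clause has a literal of strength above $2^{-4m}$. Outside $S$ we have $f\le2^{2m+2}\cdot3\cdot2^{-4m}\le2^{-m}$, and clearly $f(\kappa,0)=0$. This is (P1).

For $\tau\in S$, setting variable $i$ to true exactly when $2c_i>\tau_2$ satisfies the formula. An input error of $\eta$ changes $2c_i-\tau_2$ by at most $2^{m+2}\eta$ for $i\le m$. So $\eta=2^{-6m}$ preserves the signs that matter.

Conversely, take a satisfying assignment. Set $\tau_2^*=2^{-m-1}$ and $c_{m+1}=\tau_2^*/2$. Working backwards, let $c_i=\tau_2^*-c_{i+1}/2$ if variable $i$ is true, and $c_i=c_{i+1}/2$ otherwise. Put $\tau_1^*=c_1$. Each of $c_2,\dots,c_{m+1}$ is a multiple of $2^{-m}\tau_2^*$ strictly between $0$ and $\tau_2^*$. Every true literal therefore has strength $\tau_2^*-c_{i+1}\ge2^{-2m-1}$. Hence $\tau^*\in S$ and (P2) holds. ∎

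*Proof of Theorem 2.* Use these circuits. Omitting the challenger has the same effect on the core as letting her bid zero. Values are uniform on the following intervals, and the focal bidder has one value $v$ for all her bundles.

| Hubs | $g_u$, $u\ne o$ | $l_u$, $u\ne o$ | $g_o$ | Focal bidder |
|---|---|---|---|---|
| $[1,2]$ | $[2,3]$ | $[3,4]$ | $[2,42]$ | $[43,44]$ |

By Theorem 1, truthful bidding gives her $v-r_o>0$. If $S\ne\emptyset$, the bid with $a_o=42$ and $t=\tau^*$ gives $v-r_o+\kappa$. Its expected gain is $\mathbb E\kappa=5/3$.

Now take any bid with $t^+\notin S$. By Lemma 2a, it gains only when it wins $K_0$. If also $a_o\ge r_o$, it gains at most $2^{-m}$, by Theorem 1 and (P1). If instead $a_o<r_o$, then $r_o-2\le p_o\le a_o$. This requires $r_o\in(a_o,a_o+2]$, which has probability at most $1/20$, and the gain is then at most $2$. The expected gain is thus at most $1/10+2^{-m}\le1/6$.

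For circuit (a), no grid point of mesh $h\ge2^{1-m}$ has $t^+\in S$. The bids $(42,42)$ and $(42,42+2^{-2m-1})$ give the same allocation, and their utilities differ by $5/3$. This proves part (a). For circuit (b), the two cases are satisfiability and unsatisfiability, which proves part (b). ∎

## Appendix C: Proof of Theorem 3

Take either circuit from Lemma 3 with $S\ne\emptyset$. Then $N=\Theta(m)$, and we assume that $m$ is large. Put $\rho=N^{-7}$.

Each bidder is independently *present* with the probability below. A present bidder has one value for all her bundles, uniform on $[V,2V]$. An absent bidder has value zero and therefore bids zero.

| Bidder | Probability of presence | $V$ |
|---|---|---|
| Each hub | $1/2$ | $1$ |
| $g_u$, $u\ne o$ | $1$ | $N^3$ |
| $g_o$ | $1/2$ | $N^3$ |
| Challenger | $\rho$ | $N^4$ |
| $l_u$, $u\ne o$ | $1-\rho$ | $N^{12}$ |
| Focal bidder | $1/2$ | $N^{12}$ |

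Dividing by $2N^{12}$ puts the values in $[0,1]$, and $2N^{12}n^{-19}\le\rho$. It therefore suffices to study a conservative $\rho$-BNE of the unscaled auction. Fix one.

**A deviation bound.** Take a bidder $i$ and $0<\beta\le V/2$. Whenever she is present and all her bids are below $\beta$, let her instead bid $\beta$ on her first bundle and zero on the others. She still wins whenever she won before. For the focal bidder, this holds because everything in conflict with $K_0$ conflicts with all her bundles.

Let $R_i(\beta)$ be the event that this change applies and turns a loss into a win. Let $\pi_i$ be the equilibrium probability that she is present and wins. Each new win gains at least $V/2$, and each old win costs at most $\beta$ more. Hence

$$\Pr[R_i(\beta)]\le\frac{2(\rho+\beta\pi_i)}V.\tag{4}$$

Let $Q$ be the event that the focal bidder and $g_o$ are both absent. It has probability $1/4$. We call $l_u$ with $u\ne o$ an *ordinary* local.

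**Step 1: Ordinary locals match their globals.** An ordinary local always wins with a bid of at least $3N^3$. By (4), she is present and loses with probability at most $8N^{-9}$. In particular, $\pi_{g_u}\le2\rho$ for $u\ne o$.

Let $A$ be the event that $l_u$ is present and $a_u\ge r_u$ for all $u\ne o$. Suppose that all ordinary locals are present but $A$ fails. If also $Q$ holds and both hubs are absent, some ordinary local loses. Otherwise, replacing one of them by her higher-bidding global would increase welfare. The additional conditions are independent of the first event and have probability $1/16$. Thus

$$\Pr[A^c]\le N\rho+16N\cdot8N^{-9}=O(N^{-6}).$$

**Step 2: Present globals match the hubs.** Fix $u\ne o$, and let $A_u$ be $A$ without its conditions on $u$. Consider the intersection of the four independent events

$$Q,\qquad A_u,\qquad\{l_u\text{ absent}\},\qquad\{r_u<\kappa\}.$$

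Let $\Sigma$ be the sum of the bids of the ordinary locals and the challenger. On this intersection, the best welfare is $r_u+\Sigma$ with $g_u$ and $\kappa+\Sigma$ without her. So she loses, and she would win by bidding $3$. Since $\Pr[A_u]\ge1/2$, inequality (4) gives

$$\frac\rho8\Pr[r_u<\kappa]\le\frac{14\rho}{N^3}.$$

For $g_o$, use the independent events $A$, $\{\text{focal bidder absent}\}$ and $\{g_o\text{ present},\ r_o<\kappa\}$. The same argument bounds the probability of the last event by $32N^{-3}$. Hence the event $B$ that some present global bids below $\kappa$ has probability $O(N^{-2})$.

**Step 3: The hub bid is often at least $1/N$.** Suppose that $Q$ and $A$ hold, both hubs are present, and $\kappa<1/N$. At least one hub loses. She would win by bidding $1/N$, because welfare without her is at most $\kappa+\Sigma$. Applying (4) to both hubs gives

$$\tfrac18\Pr[\text{both hubs present},\ \kappa<1/N]\le8/N.$$

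Therefore $\Pr[\kappa\ge1/N]\ge1/4-64/N$.

**Step 4: The focal bidder bids high.** Let $E$ be the event that she is present and all her bids are below $3N^3$. If $E$ holds and the challenger is present, at least one of the two loses. The challenger would win with any bid of at least $3N^3$. The focal bidder would win by bidding $3N^4>2N^4+2N^3$ on $K_0$. Since the challenger has $\pi_i\le\rho$, inequality (4) gives

$$\rho\Pr[E]\le\frac{2(\rho+3N^3\rho)}{N^4}+\frac{2(\rho+3N^4)}{N^{12}}\le\frac{16\rho}N.$$

**Step 5: High bids outside $S$ are suboptimal.** Fix a positive focal value $v$. Let $b$ be a bid with $\max_kb(K_k)\ge3N^3$ and $t^+\notin S$. Let $b^*$ be the bid with $a_o=3N^4$ and $t=\tau^*$. It is conservative and always wins. Write $\Pi$ for ex-post utility and put $G=\Pi(b^*)-\Pi(b)$. We distinguish cases according to the opponents' types and bids.

If $A$ fails or the challenger is present, we use $G\ge-3N^4-1$. This has probability $O(N^{-6})$, so it lowers $\mathbb EG$ by $O(N^{-2})$ at most.

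In all other cases, Lemma 2 gives $\Pi(b^*)\ge v-r_o-2^{-m}$ and $\Pi(b)\le v-r_o+\kappa$.

- If $B$ holds, then $G\ge-3$. This lowers $\mathbb EG$ by $O(N^{-2})$ at most.
- If $B$ fails and $g_o$ is absent, then $r_o=0$ and $\Pi(b)\le v$. So $G\ge-2^{-m}$.
- If $B$ fails and $g_o$ is present, we claim that $\Pi(b)\le v-r_o+2^{-m}$. By Lemma 2a, only the case in which $b$ wins $K_0$ and $\kappa>0$ needs an argument. There all $t_k\le\kappa\le2$, so $a_o\ge3N^3-2\ge r_o$. Theorem 1 and (P1) prove the claim. Thus $G\ge-2^{1-m}$.

In the last case, suppose in addition that $\kappa\ge1/N$. Since $1/N\ge2^{-m}$, Theorem 1 and (P2) give $\Pi(b^*)=v-r_o+\kappa$. So $G\ge1/N-2^{-m}$. By Steps 1–3 and independence of $g_o$ from the hubs, this happens with probability at least $1/8-O(1/N)$. Altogether,

$$\mathbb EG\ge\frac1{8N}-O(N^{-2})-2^{1-m}\ge\frac1{9N}.\tag{5}$$

**Conclusion.** The focal bidder could replace every bid covered by Step 5 with $b^*$. By (5), she makes such bids with probability at most $9N\rho$. Together with Step 4, conditional on her presence,

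$$\Pr\Bigl[\max_kb(K_k)\ge3N^3\text{ and }t^+\in S\Bigr]\ge1-\frac{32}N-18N\rho.$$

For circuit (a), this event implies $b(K_0)\ge2$ and $0<t_1<2^{1-m}$, which gives the stated ratio. Now apply (5) to $b=(3N^4,3N^4)$. It gives a difference quotient of at least $2^{2m+1}/(9N)>2^m$. Both conclusions are invariant under scaling. This proves part (a).

For part (b), pad the given formula with unused variables so that $m$ is large, and build the auction for circuit (b). Run the algorithm, and sample a focal bid accurately enough to determine the unscaled $t$ within $2^{-6m}$. Decode an assignment by Lemma 3, and accept only if it satisfies the formula. A satisfiable formula is accepted with probability at least $\frac23\cdot\frac12(1-O(1/N))\ge\frac14$. An unsatisfiable formula is never accepted. Hence 3-SAT is in RP. ∎

## Appendix D: Proof of Proposition 4

**(a)** Fix the opposing bids, and let $\theta$ be the winning threshold of bidder $i$. For bids $b\ge\theta$, the quantity $W(I)-b$ is constant. Use the coordinates $p=b-s_i$ and $(s_j)_{j\ne i}$ in (2).

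Constraints with $i\in J$ do not depend on $b$. A constraint with $i\notin J$ splits into two, according to whether the competing allocation serves $i$. The first does not depend on $b$. The second follows from the constraint for $J\cup\{i\}$ and $p\le b$. So the core is $P\cap\{p\le b\}$ for a fixed polyhedron $P$. Revenue is a constant plus $p-\sum_{j\ne i}s_j$, which is bounded below on $P$ by the constraint for $J=I$.

The VCG reference point has $p$-coordinate $\theta$, and its other coordinates are $1$-Lipschitz in $b$. Let $\psi(b)$ be the $p$-coordinate of its projection onto the minimum-revenue face of $P$. Projections are nonexpansive, so $\psi$ is $\sqrt n$-Lipschitz.

If $\psi(b)\le b$, she pays $\psi(b)$. Otherwise she pays $b$. Indeed, from a core point with $p<b$, a small step towards that projection would lower revenue, or would preserve revenue and lower the distance. Her payment $\min(b,\psi(b))$ is therefore $\sqrt n$-Lipschitz on $[\theta,\infty)$.

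Round $b$ up to the grid if the result is at most her value $v$, and round it down otherwise. If rounding turns a win into a loss, then $\theta>v-h$, so she loses less than $h$. In all other cases she loses at most $\sqrt n\,h$.

**(b)** Regard the selected surplus vector $s$ as a function of the right-hand sides $c=(c_J)_J\ge0$ of (2). The maximal total surplus is continuous in $c$. By Hoffman's theorem [20], nonempty polyhedra with a fixed constraint matrix vary continuously, in Hausdorff distance, with their right-hand sides. So the optimal face is continuous in $c$, and hence so is $s$.

The maximal total surplus is attained at a vertex, which solves a nonsingular $n\times n$ system with entries in $\{0,\pm1\}$. The projection of the reference point $y$ onto the optimal face is

$$s=y+H^\top(HH^\top)^{-1}(c'-Hy).$$

Here $H$ consists of at most $n$ independent active rows with entries in $\{0,\pm1\}$, and $c'$ lists their right-hand sides. By Cramer's rule, $s$ is thus a continuous selection among finitely many linear maps of $c$, each of sup-norm $n^{O(n)}$. Each $c_J$ is $2$-Lipschitz in one bidder's bids. Hence $s_i$ is $\Lambda$-Lipschitz in her bid vector, in sup-norm, with $\Lambda=n^{O(n)}$.

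Put $\eta=\sqrt h$, and let $b'$ be $b+\eta(v-b)$ rounded down to the grid. Then $b'$ is conservative and $\|b'-b\|_\infty\le\eta$. Let $K$ and $K'$ be the possibly empty bundles won with $b$ and $b'$. Adding the two welfare-maximization inequalities gives $(b'-b)(K')\ge(b'-b)(K)$. Hence

$$(v-b)(K')\ge(v-b)(K)-\eta,\qquad\text{and so}\qquad(v-b')(K')\ge(v-b)(K)-2\eta.$$

Her utility under $b$ is $(v-b)(K)+s_i$, so it falls by at most $(\Lambda+2)\eta$.

**Existence.** A Bayesian game with independent types, finite action sets and bounded measurable payoffs has an equilibrium in mixed strategies [21]. Apply this to the grid game, assigning a prohibitive payoff to overbids. By (b), its equilibrium is a conservative $\epsilon$-BNE once $h$ is small enough. ∎
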